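\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\eps}{\varepsilon}

\title{Posterior consistency and contraction rates for a concave distribution function under arbitrary interval censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an event time with a concave distribution function is only known to lie between two inspection times $L<R$. Jongbloed, van der Meulen and Pang gave sufficient conditions under which every prior with full weak support has a consistent posterior. We show that this conclusion holds if and only if $L$ is bounded and $\EE\log^+(1/R)<\infty$. No moment of the number of inspections is needed. For stick-breaking priors with independent and identically distributed sticks, even these two conditions can be dropped. In both cases the posterior satisfies a large deviation principle. For the Dirichlet process prior we also derive a contraction rate that is valid for every inspection scheme. Up to logarithms it ranges from $n^{-1/3}$ to $n^{-2/5}$. For independent uniform inspection times it is minimax in Hellinger distance up to logarithms, whatever the law of the number of inspections.
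\end{abstract}

\section{Introduction}

Many follow-up studies record the status of a subject only at occasional visits. The time $X$ of the event of interest is then located between two visits, before the first or after the last. When both the number $K$ of visits and their times vary between subjects, one speaks of mixed-case interval censoring. With one visit per subject the problem is a binary regression, while with very frequent visits it approaches density estimation.

We study Bayesian estimation of the distribution function $F_0$ of $X$ from such data, assuming that $F_0$ is concave. We ask exactly when full support of the prior guarantees consistency, which priors are always consistent, and how the speed of convergence depends on the visits.

\subsection{Related literature}

\citet{SY} proved consistency of the unconstrained maximum likelihood estimator in the mixed-case model. Under concavity, \citet{DFJ04} obtained the rate $(\log n/n)^{2/5}$ for least squares estimation from current status data. For mixed-case data, \citet{DFJ06} proved consistency of shape-constrained maximum likelihood estimators under a moment of order $r>1/2$ for $K$. The same moment condition appears in the recent work of \citet{CLY}.

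The closest result to ours is Theorem 3.1 of \citet{JMP}. It states that every prior whose mixing distribution has full weak support is consistent, provided that $F_0$ has a bounded continuous density, the inspection times are bounded and have a joint density, and $\EE K^r<\infty$ for some $r>1/2$. Its proof uses the method of \citet{Sch} and gives no contraction rate. We know of no later improvement.

For uncensored data, \citet{Sal} obtained the posterior rate $(\log n/n)^{1/3}$ for bounded decreasing densities with compact support, and a rate larger by a logarithmic factor under exponential-type tails. \citet{GV07} give posterior rates for binary regression and interval censoring without concavity. That weak support does not imply consistency in general goes back to \citet{Fre}. Large deviations of posteriors were studied by \citet{GO} for a Dirichlet process with direct observations, and by \citet{Sha} for dominated models under Kullback--Leibler and sieve conditions.

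\subsection{Contribution}

Theorem \ref{thm:iff} replaces the hypotheses of \citet{JMP} by a necessary and sufficient condition. It also strengthens the conclusion to a large deviation principle. Theorem \ref{thm:stick} gives the same conclusion for a class of stick-breaking priors that includes the Dirichlet process, with no condition on the concave function $F_0$ or on the inspection scheme. Theorem \ref{thm:rate} gives contraction rates for the Dirichlet process, and Theorem \ref{thm:lower} gives lower bounds. The logarithmic factors in these rates are not claimed to be optimal.

Several ingredients are borrowed. Comparing the likelihood of a distribution with that of a convex combination is a device from maximum likelihood theory \citep{Pfa,vdG}. We combine it with the distributional equation of \citet{Set}, which makes a Kullback--Leibler support condition unnecessary in Theorem \ref{thm:stick}. The proof of the rate follows the testing approach of \citet{GV07}, with a sieve as in \citet{STG} and a modification of the truth in the spirit of \citet{Sal}. The lower bound adapts the argument of \citet{Ass}.

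\subsection{Outline}

Section \ref{sec:model} fixes the notation. Section \ref{sec:cons} treats consistency and Section \ref{sec:rate} treats rates. The lemmas stated in these two sections are proved in the appendix.

\section{Model, likelihood and prior}\label{sec:model}

\subsection{Model and likelihood}

Let $\cF$ be the set of concave nondecreasing functions $F:(0,\infty)\to[0,1]$. We view them as distributions on $[0,\infty]$, possibly with atoms at $0$ and $\infty$, and write $F[A]$ for the mass of a set $A$. The members without these atoms form the set $\cF^\circ$ considered by \citet{JMP}.

A \emph{schedule} is a random vector $S=(K,T_1,\dots,T_K)$ with $1\le K<\infty$ and $0<T_1<\dots<T_K<\infty$. Its law is arbitrary. It divides $[0,\infty]$ into the \emph{cells}
\[
A_1=[0,T_1],\quad A_2=(T_1,T_2],\quad\dots,\quad A_{K+1}=(T_K,\infty].
\]
The event time $X$ has distribution $F_0\in\cF$ and is independent of $S$. We observe $S$ and the cell $I$ that contains $X$. The endpoints of $I$ are $L<R$. The data $\Dn$ consist of independent copies $(S_i,I_i)$, $1\le i\le n$, and the cells of $S_i$ are $A_{ij}$. We write $\PP_0$ and $\EE_0$ for probability and expectation under $F_0$. The likelihood and likelihood ratio are
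\[
\ell_n(F)=\prod_{i=1}^nF[I_i],\qquad \Lambda_n(F)=\ell_n(F)/\ell_n(F_0).
\]
We use the semimetric $d_n$ of \citet{JMP} and its Hellinger counterpart,
\[
d_n(F,H)=\frac1n\sum_{i,j}\bigl|F[A_{ij}]-H[A_{ij}]\bigr|,\qquad
h_n^2(F,H)=\frac1n\sum_{i,j}\Bigl(\sqrt{F[A_{ij}]}-\sqrt{H[A_{ij}]}\Bigr)^2 .
\]
They satisfy $h_n^2\le d_n\le2h_n$. We put $d(F,H)=\EE\,d_n(F,H)$.

\subsection{Prior specification}

Let $U_\theta$ be the uniform distribution on $[0,\theta]$, with $U_0=\delta_0$ and $U_\infty=\delta_\infty$. The map
\[
G\mapsto F_G=\int U_\theta\,dG(\theta)
\]
is a bijection from the distributions on $[0,\infty]$ onto $\cF$, with inverse $G(t)=F(t)-tF'(t+)$; see \citet{Wil}. We give $\cF$ the topology of weak convergence of $G$, which makes it compact and metrizable. For every cell $A$ the map $F\mapsto F[A]$ is continuous, because $\theta\mapsto\min(1,t/\theta)$ is continuous on $[0,\infty]$ for $0<t<\infty$.

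A prior $\Pi$ has \emph{full support} if it charges every nonempty open subset of $\cF$. Since $\cF^\circ$ is dense, for priors on $\cF^\circ$ this is the weak support condition of \citet{JMP}. Under full support $\int\ell_n\,d\Pi>0$ almost surely, so the posterior $\Pi(\cdot\mid\Dn)$ is well defined.

By a \emph{stick-breaking prior} we mean the law of
\begin{equation}\label{eq:stick}
F=\sum_{l\ge1}P_lU_{\theta_l},\qquad P_l=V_lW_{l-1},\qquad W_l=\prod_{k\le l}(1-V_k).
\end{equation}
Here the $V_l$ are i.i.d.\ in $(0,1)$, the $\theta_l$ are i.i.d.\ from a base measure $\nu$ on $(0,\infty)$, and the two sequences are independent. The choice $V_l\sim\mathrm{Beta}(1,\alpha)$ gives the Dirichlet process mixture with concentration $\alpha$ \citep{Set}. It has full support when $\nu$ does.

\section{Posterior consistency}\label{sec:cons}

The Kullback--Leibler divergence of one observation is
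\[
J(F)=\EE_0\log\frac{F_0[I]}{F[I]}=\EE\sum_jF_0[A_j]\log\frac{F_0[A_j]}{F[A_j]}\in[0,\infty].
\]
The sum over $j$ is nonnegative, so $J$ is lower semicontinuous by Fatou's lemma. Pinsker's inequality gives $J(F)\ge d(F,F_0)^2/2$, and $J(F)=0$ exactly when $d(F,F_0)=0$.

We say that the posterior satisfies the \emph{large deviation principle} if, $\PP_0$-almost surely, for all open $\cO\subset\cF$ and all closed $\cC\subset\cF$,
\begin{equation}\label{eq:ldp}
\liminf_{n\to\infty}\frac1n\log\Pi(\cO\mid\Dn)\ge-\inf_{\cO}J,\qquad
\limsup_{n\to\infty}\frac1n\log\Pi(\cC\mid\Dn)\le-\inf_{\cC}J .
\end{equation}

We use the following uniform law of large numbers \citep[Example 19.8]{vdV}. If a uniformly bounded family of measurable functions depends continuously on an index in a compact metric space, then its sample means converge almost surely, uniformly in the index. In particular, $\sup_F|d_n(F,F_0)-d(F,F_0)|\to0$ almost surely. As $d(\cdot,F_0)$ is continuous, \eqref{eq:ldp} implies that almost surely
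\begin{equation}\label{eq:exp}
\limsup_{n\to\infty}\frac1n\log\Pi\bigl(d_n(F,F_0)>\eps\mid\Dn\bigr)\le-\frac{\eps^2}{2}\qquad\text{for all }\eps>0 .
\end{equation}

\begin{thm}\label{thm:iff}
For every $F_0\in\cF$ and every law of the schedule, the following are equivalent.
\begin{enumerate}
\item[(i)] $L$ is almost surely bounded by a constant, and $\EE_0\log^+(1/R)<\infty$.
\item[(ii)] For every prior with full support and every $\eps>0$, $\Pi(d_n(F,F_0)>\eps\mid\Dn)\to0$ in probability.
\item[(iii)] For every prior with full support, the posterior satisfies the large deviation principle.
\end{enumerate}
If (i) fails, there are a prior with full support and an $F_1$ with $d(F_1,F_0)>0$ such that $\Pi(\{F_1\}\mid\Dn)\to1$ almost surely. This prior is concentrated on $\cF^\circ$ when $F_0\in\cF^\circ$.
\end{thm}

Note that $L\le\min(X,T_K)$ and $R\ge\max(X,T_1)$. Hence (i) holds if one of $X$ and $T_K$ is bounded and one of $\log^+(1/X)$ and $\log^+(1/T_1)$ is integrable. Bounded inspection times and a bounded density are therefore enough, so Theorem 3.1 of \citet{JMP} is a special case. Their Theorem 3.2 concerns $L_1(\mu)$, where $\mu=\EE[K^{-1}\sum_j\delta_{T_j}]$. It follows as well, now with almost sure exponential convergence, because $\int|F-F_0|\,d\mu\le d(F,F_0)/2$.

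Condition (i) fails for exponential event times with gamma distributed inspection times, the setting of the simulations in \citet{JMP}. Full support alone is thus insufficient there. The next theorem shows that the Dirichlet process is nevertheless consistent.

\begin{thm}\label{thm:stick}
Let $\Pi$ be a stick-breaking prior with full support. For every $F_0\in\cF$ and every law of the schedule, the posterior satisfies the large deviation principle. In particular, \eqref{eq:exp} holds.
\end{thm}

\subsection{Proofs}

We need three lemmas. The first explains condition (i).

\begin{lem}\label{lem:KL}
Condition (i) holds if and only if $J(U_\tau)<\infty$ for some $\tau\in(0,\infty)$. In that case, for every open $\cO$ and every $c>\inf_{\cO}J$, the set $\{F\in\cO:J(F)<c\}$ has nonempty interior.
\end{lem}

The second compares the likelihood of $F$ with that of a mixture of $F$ and $H$.

\begin{lem}\label{lem:comp}
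There is an event $\Omega_0$ of probability one with the following property. Let $\cC\subset\cF$ be closed, let $J(H_0)<\infty$ and $w_0\in(0,1)$, and let $c$ be a real number with
\[
c<\log(1-w_0)+\inf_{\cC}J-J(H_0).
\]
Then there are an open set $\cU\supset\cC$ and an open neighbourhood $\cN\subset(0,1)\times\cF$ of $(w_0,H_0)$ such that on $\Omega_0$, for all large $n$,
\[
\ell_n(wF+(1-w)H)\ge e^{cn}\ell_n(F)\qquad\text{for all }F\in\cU,\ (w,H)\in\cN .
\]
\end{lem}

The third says that, under a stick-breaking prior, passing to such a mixture costs only a constant factor.

\begin{lem}\label{lem:regen}
Let $\Pi$ be a stick-breaking prior with full support, and let $\cN\subset(0,1)\times\cF$ be open and nonempty. There is $\pi>0$ such that $\int\phi_1\,d\Pi\ge\pi\int\phi_2\,d\Pi$ for all measurable $\phi_1,\phi_2\ge0$ that satisfy
\[
\phi_1(wF+(1-w)H)\ge\phi_2(F)\qquad\text{for all }F\in\cF,\ (w,H)\in\cN .
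\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
\emph{(i) implies (iii).} Let $\mathcal B$ be a nonempty member of a countable base of $\cF$, and suppose that $J<c$ on $\mathcal B$ for a rational $c$. By Jensen's inequality,
\[
\frac1n\log\int_{\mathcal B}\Lambda_n\,d\Pi\ge\frac{\log\Pi(\mathcal B)}n-\frac1n\sum_{i=1}^n\int_{\mathcal B}\log\frac{F_0[I_i]}{F[I_i]}\,\frac{d\Pi(F)}{\Pi(\mathcal B)} .
\]
By the strong law, the right side converges almost surely to a limit that is at least $-c$. There are countably many pairs $(\mathcal B,c)$. Lemma \ref{lem:KL} therefore gives, almost surely and for all open $\cO$,
\begin{equation}\label{eq:low}
\liminf_n\frac1n\log\int_{\cO}\Lambda_n\,d\Pi\ge-\inf_{\cO}J .
\end{equation}

Next, $Z_n(w)=\int\Lambda_n(wF+(1-w)F_0)\,d\Pi(F)$ has mean at most one. By the Borel--Cantelli lemma, almost surely $Z_n(w)\le n^2$ eventually, for each rational $w\in(0,1)$. Let $\cC$ be closed and $c<\inf_{\cC}J$. Lemma \ref{lem:comp}, with $H_0=F_0$ and a small rational $w_0$, gives $\int_{\cC}\Lambda_n\,d\Pi\le e^{-cn}Z_n(w_0)$ eventually. Hence
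\begin{equation}\label{eq:up}
\limsup_n\frac1n\log\int_{\cC}\Lambda_n\,d\Pi\le-\inf_{\cC}J .
\end{equation}
Taking $\cO=\cC=\cF$ shows that $n^{-1}\log\int\Lambda_n\,d\Pi\to0$. Now \eqref{eq:low} and \eqref{eq:up} give \eqref{eq:ldp}.

\emph{(iii) implies (ii).} This follows from \eqref{eq:exp}.

\emph{(ii) implies (i).} Suppose that (i) fails. Let $H_1,H_2,\dots$ be a dense sequence of finite mixtures of $U_\theta$ with $0<\theta<\infty$. As a measure, each $H_k$ is at most a constant multiple of some $U_\tau$. So $J(H_k)=\infty$ by Lemma \ref{lem:KL}. The strong law gives $n^{-1}\log\Lambda_n(H_k)\to-\infty$, and hence
\[
M_k=\sup_n4^n\Lambda_n(H_k)<\infty\quad\text{almost surely}.
\]
Choose numbers $0<\pi_k<2^{-k-1}$ with $\PP_0(\pi_kM_k>2^{-k})\le2^{-k}$. By the Borel--Cantelli lemma, $\sum_k\pi_kM_k<\infty$ almost surely.

Let $\Pi$ give mass $\pi_k$ to $H_k$, and the remaining mass, which exceeds $1/2$, to $F_1=(F_0+U_1)/2$. This prior has full support. Since $\Lambda_n(F_1)\ge2^{-n}$,
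\[
\Pi(F\ne F_1\mid\Dn)\le2^{1-n}\sum_k\pi_kM_k\to0\quad\text{almost surely}.
\]
Finally, $d_n(F_1,F_0)\to d(F_1,F_0)=d(U_1,F_0)/2$, which is positive because $J(U_1)\neq0$. Thus (ii) fails. This also proves the last assertions of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stick}]
We work on $\Omega_0$. Let $\cC$ be closed and $c<\inf_{\cC}J$. Apply Lemma \ref{lem:comp} with $H_0=F_0$ and a small $w_0$. Then apply Lemma \ref{lem:regen} with $\phi_1=\ell_n$ and $\phi_2=e^{cn}\ell_n\mathbf 1_{\cC}$. For large $n$ this gives $\Pi(\cC\mid\Dn)\le\pi^{-1}e^{-cn}$, which proves the upper bound in \eqref{eq:ldp}.

For the lower bound, let $\cO$ be open, $H_0\in\cO$ and $J(H_0)<c<\infty$. Choose $w_0$ so small that $-c<\log(1-w_0)-J(H_0)$ and that $w_0F+(1-w_0)H_0\in\cO$ for all $F\in\cF$. The latter is possible because $\cF$ is compact. Apply Lemma \ref{lem:comp} to the closed set $\{J=0\}$ and the number $-c$, obtaining $\cU$ and $\cN$. By compactness we can shrink $\cN$ so that $wF+(1-w)H\in\cO$ for all $F\in\cF$ and $(w,H)\in\cN$.

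Lemma \ref{lem:regen}, with $\phi_1=\ell_n\mathbf 1_{\cO}$ and $\phi_2=e^{-cn}\ell_n\mathbf 1_{\cU}$, now gives for large $n$
\[
\Pi(\cO\mid\Dn)\ge\pi e^{-cn}\,\Pi(\cU\mid\Dn).
\]
The lower semicontinuous function $J$ has a positive infimum on the compact set $\cF\setminus\cU$. So $\Pi(\cU\mid\Dn)\to1$ by the upper bound, and the lower bound follows.
\end{proof}

\section{Posterior contraction rates}\label{sec:rate}

In this section $\Pi$ is a Dirichlet process mixture. We assume that $\nu$ has a density that is at least $c_1^{-1}\min(\theta,1/\theta)^{c_1}$, for some $c_1>0$. An example is the Pareto--gamma density $\theta^{-2}\int_0^\theta s^2e^{-s}ds$ of \citet[Section 5]{JMP}, used as a fixed base measure. We impose one of the following conditions, for some $c_2>0$.
\begin{enumerate}
\item[(A)] $F_0(1/x)+1-F_0(x)\le c_2x^{-1/c_2}$ for $x\ge1$. In this case put $\lambda_n=\log^2n$.
\item[(B)] $F_0\in\cF^\circ$ has a density whose nonzero values lie in $[1/c_2,c_2]$. In this case put $\lambda_n=\log n$.
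\end{enumerate}
Condition (A) allows unbounded densities and polynomial tails. The schedule enters the rate through
\[
\kappa^2(m)=\EE_0\min\{m,1/F_0[I]\}^2=\EE\sum_j\min\{m^2F_0[A_j],\,1/F_0[A_j]\},\qquad m\in\mathbb N .
\]
The number $\kappa(m)\in[1,m]$ is an effective number of cells. It equals $k\wedge m$ if there are $k$ equally likely cells. Define
\begin{equation}\label{eq:eps}
\eps_n^2=\min_{m\in\mathbb N}\Bigl\{\frac{\kappa^2(m)}{m^4}+\frac{m\lambda_n}{n}\Bigr\}.
\end{equation}

\begin{thm}\label{thm:rate}
Assume (A) or (B). There is a constant $M$, depending only on $\alpha,c_1,c_2$, such that for every law of the schedule and every $n\ge3$,
\[
\EE_0\,\Pi\bigl(h_n(F,F_0)>M\eps_n\mid\Dn\bigr)\le Mn^{-2}.
\]
In particular, $\Pi(d_n(F,F_0)>2M\eps_n\mid\Dn)\to0$ almost surely.
\end{thm}

\begin{cor}\label{cor:rate}
The rate in Theorem \ref{thm:rate} satisfies the following bounds.
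\begin{enumerate}
\item[(a)] For every law of the schedule, $\eps_n\le\sqrt3\,(\lambda_n/n)^{1/3}$.
\item[(b)] If $\EE K^r<\infty$ for some $0<r\le1$, then $\eps_n\lesssim(\lambda_n/n)^{(2+r)/(6+2r)}$.
\item[(c)] If $\EE_0F_0[I]^{-2}<\infty$, then $\eps_n\lesssim(\lambda_n/n)^{2/5}$.
\item[(d)] Suppose that, given $K$, the inspection times are the ordered values of $K$ independent copies of a variable $Z$, where $F_0(Z)$ has a density bounded by $\beta$. Then $\eps_n\lesssim\sqrt{\beta\lambda_n}\,\delta_n$, with a universal constant, where
\[
\delta_n^2=\min_{m\in\mathbb N}\Bigl\{\frac{\EE(K\wedge m)^2}{m^4}+\frac mn\Bigr\}.
\]
\end{enumerate}
\end{cor}

The hypotheses of \citet{JMP} on $F_0$ and the schedule are covered. Let $\tau_0$ bound the inspection times. If $F_0(\tau_0)=1$, then (A) holds. Otherwise we may continue $F_0$ linearly beyond $\tau_0$ until it reaches one. This changes neither the law of the data nor the distances, and yields (B). By part (b), their hypotheses thus give a rate $o(n^{-5/14})$.

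In part (d), direct minimization gives
\[
\delta_n\asymp
\begin{cases}
n^{-2/5}&\text{if }\EE K^2<\infty,\\
n^{-(2+\gamma)/(6+2\gamma)}&\text{if }\PP(K\ge k)\asymp k^{-\gamma},\ 0<\gamma<2,\\
\min\{k^{1/5}n^{-2/5},\,n^{-1/3}\}&\text{if }K=k,\text{ uniformly in }k.
\end{cases}
\]
To see that these orders are right, let $\cF_*$ consist of the $F\in\cF^\circ$ whose density lies in $[1/4,1]$ on $(0,2)$ and vanishes beyond $2$. They satisfy (B) with $c_2=4$. For $Z$ uniform on $(0,1)$, they also satisfy the condition in (d) with $\beta=4$.

\begin{thm}\label{thm:lower}
Let the schedule be as in (d), with $Z$ uniform on $(0,1)$. There is a universal $c>0$ such that for every law of $K$, every $n\ge3$ and every distribution-valued estimator $\hat F$,
\[
\sup_{F\in\cF_*}\EE_F\,h_n^2(\hat F,F)\ge c\,\delta_n^2/\log n .
\]
If $\EE K^2\le D(\EE K)^2<\infty$, then also $\sup_{F\in\cF_*}\EE_F\,d_n(\hat F,F)\ge c_D\,\delta_n/\sqrt{\log n}$, where $c_D>0$ depends only on $D$.
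\end{thm}

Since $h_n^2$ is convex and bounded, Theorem \ref{thm:rate} shows that the posterior mean has squared Hellinger risk $O(\delta_n^2\log n)$ on $\cF_*$. It is therefore minimax up to logarithms for every law of $K$. Taking $\gamma$ slightly above $r$ shows that the exponent in (b) cannot be increased for $h_n$. For $d_n$ we obtain optimality up to logarithms when $K$ has a fixed law with finite variance, and when $K$ is a constant that may grow with $n$. We do not claim optimality in $d_n$ for heavy-tailed $K$.

\subsection{Proofs}\label{sec:rateproofs}

In the proof of Theorem \ref{thm:rate} and its lemmas, $C$ denotes constants that depend only on $\alpha,c_1,c_2$. We may assume that $n$ exceeds a threshold depending on these constants, since $M$ can be enlarged at the end.

Let $m$ attain the minimum in \eqref{eq:eps}. Using $1\le\kappa(m)\le m$, and comparing with the choice $\lceil(n/\lambda_n)^{1/3}\rceil$, we get
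\begin{equation}\label{eq:epsfacts}
n\eps_n^2\ge\max\{n^{1/5},m\lambda_n\},\qquad \eps_n^2\le3(\lambda_n/n)^{2/3}.
\end{equation}
Put $a=n^{-q}$, $b=n^q$ and $B=n^{q+3}$, where the constant $q$ is so large that $F_0(a)+1-F_0(b)\le n^{-3}$. Call a cell \emph{outer} if it is contained in $[0,a]$ or in $(b,\infty]$, and let
\[
t_n(F)=\frac1n\sum_{A_{ij}\text{ outer}}F[A_{ij}].
\]
Let $F^\sharp$ be obtained from $F$ by moving each point of its mixing distribution to the nearest point of $[a,B]$.

\begin{lem}\label{lem:clip}
For all $F\in\cF$ and all schedules, $d_n(F,F^\sharp)\le2t_n(F)+2n^{-3}$.
\end{lem}

Put $F_1=(1-n^{-3})F_0^\sharp+n^{-3}U_B$ under (A), and $F_1=F_0^\sharp$ under (B). Since $t_n(F_0)\le n^{-3}$, the lemma gives
\begin{equation}\label{eq:F1}
d_n(F_0,F_1)\le6n^{-3},\qquad t_n(F_1)\le4n^{-3}.
\end{equation}
In the next two lemmas the schedules are fixed. We write $\EE^S_F$ for the conditional expectation under $F$ given the schedules, and
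\[
\kappa_n^2=\frac1n\sum_{i,j}\min\{m^2F_0[A_{ij}],\,1/F_0[A_{ij}]\}.
\]

\begin{lem}\label{lem:den}
There is a constant $C_0=C_0(\alpha,c_1,c_2)$ such that, if $\kappa_n^2\le2m^4\eps_n^2$, then
\[
\int\ell_n\,d\Pi\ge e^{-C_0n\eps_n^2}\,\ell_n(F_1)
\]
with conditional probability at least $1-n^{-2}$ under $F_1$.
\end{lem}

\begin{lem}\label{lem:test}
For every sufficiently large $M$ and all $n\ge n_0(M,\alpha,c_1,c_2)$, there are a closed set $\cS\subset\cF$ and a test $\Phi$ such that
\[
\Pi(\cS^c)\le e^{-Mn\eps_n^2},\qquad \EE^S_{F_1}\Phi\le5n^{-2},\qquad
\sup_{F\in\cS:\ h_n(F,F_1)>M\eps_n}\EE^S_F(1-\Phi)\le e^{-Mn\eps_n^2}.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The variable $n\kappa_n^2/m^2$ is a sum of $n$ independent variables with values in $[0,1]$ and mean $\kappa^2(m)/m^2$. Since $e^y\le1+2y$ on $[0,1]$, the exponential Markov inequality gives
\[
n\kappa_n^2/m^2\le2n\kappa^2(m)/m^2+2\log n
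\]
with probability at least $1-n^{-2}$. On this event $\kappa_n^2\le2m^4\eps_n^2$.

Fix such schedules and a large $M\ge C_0+1$. Bound the posterior probability by one when the test rejects or the inequality of Lemma \ref{lem:den} fails. Otherwise use that inequality for the denominator. By Fubini's theorem and Lemma \ref{lem:test},
\[
\EE^S_{F_1}\Pi\bigl(h_n(F,F_1)>M\eps_n\mid\Dn\bigr)\le6n^{-2}+2e^{(C_0-M)n\eps_n^2}\le7n^{-2}.
\]
By \eqref{eq:F1}, $h_n(F_0,F_1)\le\eps_n$, and the conditional laws of the data under $F_0$ and $F_1$ differ by at most $nd_n(F_0,F_1)/2\le3n^{-2}$ in total variation. Integrating over the schedules gives
\[
\EE_0\,\Pi\bigl(h_n(F,F_0)>(M+1)\eps_n\mid\Dn\bigr)\le11n^{-2}.
\]
This bound is summable, which yields the almost sure statement.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Part (a) is in \eqref{eq:epsfacts}. In the sum defining $\kappa^2(m)$, each term is at most $m$ and the total is at most $m^2$. Hence $\kappa^2(m)\le m^{2-r}\EE(K+1)^r$, and $m=\lceil(n/\lambda_n)^{1/(3+r)}\rceil$ gives (b). In (c) the function $\kappa$ is bounded, and we take $m=\lceil(n/\lambda_n)^{1/5}\rceil$.

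For (d), condition on $K=k$. The cell probabilities are distinct members of the list of variables $F_0(Z_i)$, $1-F_0(Z_i)$ and $|F_0(Z_i)-F_0(Z_{i'})|$, $i<i'$. This list has at most $2k^2$ members. Each member $Y$ has a density bounded by $2\beta$ on $[0,1]$, so $\EE\min\{m^2Y,1/Y\}\le2\beta\log(em)$. Together with the bound $m^2$ on the total, this gives
\begin{equation}\label{eq:kappa}
\kappa^2(m)\le4\beta\log(em)\,\EE(K\wedge m)^2 .
\end{equation}
As in \eqref{eq:epsfacts}, $\delta_n^2\le3n^{-2/3}$, so the minimizer in $\delta_n^2$ is at most $3n^{1/3}$. Inserting it in \eqref{eq:eps} proves (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All implicit constants in this proof are universal. Write $\sigma(m)=\EE(K\wedge m)^2$, and let $m$ now be the least positive integer with $m^5\ge n\sigma(m)\log n$. Then $2\le m\le n$. By minimality $m^5\le32n\sigma(m)\log n$, so
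\begin{equation}\label{eq:delta}
\delta_n^2\le33\,m^{-4}\sigma(m)\log n .
\end{equation}

\emph{The hypotheses.} Let $F_*$ have density $f_*(x)=(3-x)/4$ on $[0,2]$. Let $\psi(x)=x^2(1-x)^2\mathbf 1_{[0,1]}(x)$ and $\eta=1/50$, and put
\[
\psi_l(x)=\eta m^{-2}\psi(mx-l+1),\qquad F_\omega=F_*+\sum_{l=1}^m\omega_l\psi_l,\qquad\omega\in\{0,1\}^m .
\]
The derivative $\psi'$ is bounded by $1$ and is $2$-Lipschitz. Hence $F_\omega\in\cF_*$, and $F_*/2\le F_\omega\le2F_*$ as measures.

Write $\psi_l[A]$ for the increment of $\psi_l$ over a cell $A$. For each $A$ at most two of these increments are nonzero, and
\[
|\psi_l[A]|\le2\eta m^{-1}\min\{F_*[A],1/m\}.
\]
Put $\chi_l=\EE\sum_j\psi_l[A_j]^2/F_*[A_j]$. With $\kappa$ computed at $F_*$, \eqref{eq:kappa} gives
\[
\sum_l\chi_l\le8\eta^2m^{-4}\kappa^2(m)\le256\eta^2m/n .
\]
So the set $\mathcal L=\{l:\chi_l\le512\eta^2/n\}$ has at least $m/2$ elements. Moreover, for every fixed schedule, the Cauchy--Schwarz inequality gives
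\[
\sum_j\psi_l[A_j]^2/F_*[A_j]\le\int_0^1(\psi_l')^2/f_*\le2\eta^2 .
\]

\emph{The risk at one cell.} Condition on the schedule $S_i$ of a single subject. Suppose that $\omega$ and $\omega'$ differ only in a coordinate $l\in\mathcal L$. Bounding each subject's Kullback--Leibler divergence by the chi-square divergence, we see that the two conditional laws of $\Dn$ have divergence at most $2(n\chi_l+2\eta^2)\le1/2$. Their total variation distance is then at most $1/2$. Hence, for any statistic $V$, any numbers $v,v'$ and $p\in\{1,2\}$,
\begin{equation}\label{eq:two}
\EE_{F_\omega}\bigl[|V-v|^p\mid S_i\bigr]+\EE_{F_{\omega'}}\bigl[|V-v'|^p\mid S_i\bigr]\ge|v-v'|^p/4 .
\end{equation}
For a cell $A$ of $S_i$, let $u(A)=\sum_{l\in\mathcal L}|\psi_l[A]|$. Choose $l\in\mathcal L$ with $|\psi_l[A]|\ge u(A)/2$, and pair the hypotheses that differ only in this coordinate. Apply \eqref{eq:two} to $\hat F[A]$ with $p=1$ and to $\hat F[A]^{1/2}$ with $p=2$. Averaged over $\omega$, the conditional risks at $A$ are then $\gtrsim u(A)$ and $\gtrsim u(A)^2/F_*[A]$, respectively.

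\emph{Summation.} Let $Y=\sum_ju(A_j)$. By Cauchy--Schwarz, $\sum_ju(A_j)^2/F_*[A_j]\ge Y^2$. Summing over cells and averaging over subjects gives
\[
\max_\omega\EE_{F_\omega}d_n(\hat F,F_\omega)\gtrsim\EE Y,\qquad
\max_\omega\EE_{F_\omega}h_n^2(\hat F,F_\omega)\gtrsim\EE Y^2 .
\]
If an inspection falls in the middle third of $[(l-1)/m,l/m]$, then $\sum_j|\psi_l[A_j]|\gtrsim m^{-2}$. Given $K$, this event has probability $1-(1-1/(3m))^K\gtrsim(K\wedge m)/m$. Thus $\EE[Y\mid K]\gtrsim m^{-2}(K\wedge m)$, and
\[
\EE Y\gtrsim m^{-2}\,\EE(K\wedge m),\qquad \EE Y^2\gtrsim m^{-4}\sigma(m).
\]
With \eqref{eq:delta}, this proves the first claim.

If $\EE K^2\le D(\EE K)^2$, the Paley--Zygmund inequality gives $\PP(K\ge\EE K/2)\ge1/(4D)$. So $\EE(K\wedge m)\ge\min\{\EE K,m\}/(8D)$, while $\sigma(m)\le D\min\{\EE K,m\}^2$. The second claim now follows from \eqref{eq:delta}.
\end{proof}

\section{Appendix: proofs of technical results}

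\subsection{Proof of Lemma \ref{lem:KL}}

Assume (i), with $L\le\tau_0$ almost surely, and take $\tau>\tau_0$. If $R\le\tau$, then $U_\tau[I]=(R-L)/\tau$, and concavity gives $F_0[I]\le(R-L)/R$. If $R>\tau$, then $U_\tau[I]\ge1-\tau_0/\tau$. Hence
\[
F_0[I]/U_\tau[I]\le\max\{\tau/R,\ \tau/(\tau-\tau_0)\},
\]
and $J(U_\tau)<\infty$.

Conversely, let $J(U_\tau)<\infty$ and put $\rho=U_\tau[I]/F_0[I]$. As $\EE_0\rho\le1$, the variable $\log\rho$ is integrable. In particular $\rho>0$, and so $L<\tau$, almost surely. Every point of a cell is at most its right endpoint, so
\[
\EE_0\bigl[\rho R^{-1/2}\bigr]\le\int x^{-1/2}\,dU_\tau(x)<\infty .
\]
Condition (i) follows from $\frac12\log^+(1/R)\le\rho R^{-1/2}+|\log\rho|$.

For the last claim, fix $s>0$ and consider the open set $\{F:F(2\tau)-F(\tau)>s\}$. By concavity, its members have slope at least $s/\tau$ on $(0,\tau)$. They therefore satisfy $F[A]\ge sU_\tau[A]$ for every cell $A$. On this set $\log(F_0[I]/F[I])$ has the integrable upper bound $-\log(s\rho)$. By the reverse Fatou lemma, $J$ is thus upper semicontinuous at every $F$ with $F(2\tau)>F(\tau)$.

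Now take $F\in\cO$ with $J(F)<c$. For small $w>0$, the distribution $F'=(1-w)F+wU_{2\tau}$ lies in $\cO$ and satisfies $J(F')\le J(F)-\log(1-w)<c$. Since $F'(2\tau)>F'(\tau)$, we have $J<c$ on a neighbourhood of $F'$.\qed

\subsection{Proof of Lemma \ref{lem:comp}}

For $k\in\mathbb N$ and $(w,F,H)\in[1/k,1]\times\cF\times\cF$, define
\[
g_k(w,F,H;I)=\log\Bigl(w+(1-w)\frac{H[I]}{F[I]+1/k}\Bigr),\qquad Q_k(w,F,H)=\EE_0\,g_k(w,F,H;I).
\]
The function $g_k$ is bounded, and continuous in $(w,F,H)$. So $Q_k$ is continuous, and the sample means of $g_k$ converge to it uniformly, almost surely. Let $\Omega_0$ be the event that this holds for every $k$.

Choose $c'>c$ that still satisfies the inequality in the lemma. We have $H_0[I]>0$ almost surely and $g_k(w_0,F,H_0;I)\ge\log w_0$. By monotone convergence, $Q_k(w_0,F,H_0)$ increases to a limit that is at least
\[
\log(1-w_0)+\EE_0\log\frac{H_0[I]}{F[I]}=\log(1-w_0)+J(F)-J(H_0).
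\]
The increasing open sets $\{F:Q_k(w_0,F,H_0)>c'\}$, $k>1/w_0$, therefore cover the compact set $\cC$, and one of them contains it. Fix this $k$. By continuity and compactness, there are $\cU$ and $\cN$ as in the statement such that $Q_k(w,F,H)>c'$ for $F\in\cU$ and $(w,H)\in\cN$.

On $\Omega_0$ the sample means of $g_k$ eventually exceed $c$ at all these points. To finish, multiply over $i$ the inequalities
\[
wF[I_i]+(1-w)H[I_i]\ge F[I_i]\exp g_k(w,F,H;I_i).
\]
This gives the stated bound.\qed

\subsection{Proof of Lemma \ref{lem:regen}}

Splitting \eqref{eq:stick} after $k$ terms gives
\[
F=W_kF'+(1-W_k)H_k,\qquad H_k=\frac1{1-W_k}\sum_{l\le k}P_lU_{\theta_l},
\]
where $F'$ has law $\Pi$ and is independent of $(W_k,H_k)$. The inequality of the lemma therefore holds with $\pi=\PP((W_k,H_k)\in\cN)$. It remains to find $k$ for which $\pi>0$.

Full support implies that $\nu$ charges every nonempty open subset of $[0,\infty]$. It also implies that $0$ is in the support of $V_1$. Otherwise the mixing distribution would always have an atom of at least some fixed size, and such distributions form a proper closed set.

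Take $(w_0,F_G)\in\cN$ and a small $v>0$ in the support of $V_1$. Let $k$ be the least integer with $(1-v)^k\le w_0$. If $V_1=\dots=V_k=v$, then $|W_k-w_0|\le v$, and the weights $p_l=P_l/(1-W_k)$ are at most $v/(1-w_0)$. Let $\theta_l\in[0,\infty]$ be the quantile of $G$ at level $p_1+\dots+p_l$. Then the distribution function of $\sum_lp_l\delta_{\theta_l}$ is uniformly within $v/(1-w_0)$ of $G$. So for small $v$ this configuration gives $(W_k,H_k)\in\cN$.

The configuration lies in the support of $(V_l,\theta_l)_{l\le k}$, and $(W_k,H_k)$ depends continuously on these variables. Hence $\pi>0$.\qed

\subsection{Proof of Lemma \ref{lem:clip}}

Since $d_n$ is jointly convex and $t_n$ is linear, it suffices to treat one schedule and $F=U_\theta$ with $\theta\notin[a,B]$. Let $t$ be the $U_\theta$-mass of the outer cells.

Suppose that $\theta<a$, and consider the cell containing $a$. The cells to its right have no mass under $U_\theta$ or $U_a$. The cells to its left are outer, and their union has no more mass under $U_a$ than under $U_\theta$.

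Suppose that $\theta>B$, and consider the cell containing $b$. The cells to its left have total mass at most $b/B=n^{-3}$ under both $U_\theta$ and $U_B$. The cells to its right are outer, and their union has no more mass under $U_B$ than under $U_\theta$.

In both cases one cell has mass at least $1-t-n^{-3}$ under both $F$ and $F^\sharp$. So the two vectors of cell probabilities are at $\ell_1$-distance at most $2t+2n^{-3}$.\qed

\subsection{Proof of Lemma \ref{lem:den}}

\emph{Approximation.} The density $f_1$ of $F_1$ is constant on $(0,a)$ and vanishes beyond $B$. Its nonzero values lie in $[n^{-3}/B,1/a]$ under (A). Under (B) they lie in $[1/c_2,c_2]$, because for large $n$ the density $f_1$ is obtained from that of $F_0$ by averaging over $(0,a)$. In both cases $\log f_1$ ranges over an interval of length at most $C\lambda_n/\log n$ on the support.

Take as knots the point $a$, the right endpoint of the support, the points where $\log f_1$ passes a multiple of $1/m$, and those quantiles of $F_1$ of order $l/m$ that exceed $a$. This gives points $x_1,\dots,x_N\in[a,B]$. By \eqref{eq:epsfacts},
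\[
N\log n\le Cm\lambda_n\le Cn\eps_n^2,\qquad N\le n .
\]
Let $H$ interpolate $F_1$ linearly at $0$ and the knots, and equal one thereafter. It is concave, so $H=\sum_lp_lU_{x_l}$ for a probability vector $p$.

We have $H=F_1$ on $[0,a]$. Each later piece has mass at most $1/m$, and on it the ratio of the two densities lies in $[e^{-1/m},e^{1/m}]$. A piece contained in a cell $A$ contributes nothing to $H[A]-F_1[A]$, and at most two pieces overlap $A$ only partly. As $e^{1/m}-1\le2/m$,
\begin{equation}\label{eq:approx}
e^{-1}F_1[A]\le H[A]\le eF_1[A],\qquad |H[A]-F_1[A]|\le\frac4m\min\{F_1[A],1/m\}.
\end{equation}
The function $s(y)=\min\{y,1/(my)\}$ is $1$-Lipschitz on $[0,\infty)$. By \eqref{eq:approx},
\[
\bigl|\sqrt{H[A]}-\sqrt{F_1[A]}\bigr|\le\frac4m\,s\bigl(\sqrt{F_1[A]}\bigr)
\le\frac4m\,s\bigl(\sqrt{F_0[A]}\bigr)+\frac4m\bigl|\sqrt{F_1[A]}-\sqrt{F_0[A]}\bigr| .
\]
Hence $h_n(H,F_1)\le4\kappa_n/m^2+4h_n(F_1,F_0)\le C\eps_n$. Summing over cells of positive mass, and using $(1+\sqrt e)^2\le8$,
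\[
\EE^S_{F_1}\frac{\ell_n(F_1)}{\ell_n(H)}=\prod_i\Bigl(1+\sum_j\frac{(F_1[A_{ij}]-H[A_{ij}])^2}{H[A_{ij}]}\Bigr)\le e^{8nh_n^2(H,F_1)} .
\]
By Markov's inequality, $\ell_n(H)\ge n^{-2}e^{-Cn\eps_n^2}\ell_n(F_1)$ with probability at least $1-n^{-2}$.

\emph{Prior mass.} In \eqref{eq:stick}, consider the event that for all $l\le N$
\[
x_l\le\theta_l\le(1+1/n)x_l,\qquad 0\le P_l-(1-1/n)p_l\le1/(2nN).
\]
On this event $F\ge\frac{n-1}{n+1}H$ as measures, so $\ell_n(F)\ge\ell_n(H)/9$. Each condition on a $\theta_l$ has probability at least $n^{-C}$. The vector $(P_1,\dots,P_N)$ has density $\alpha^NW_N^{\alpha-1}/\prod_{l<N}W_l$, where $W_l=1-P_1-\dots-P_l$. On the box above $W_N\ge1/(2n)$, so this density is at least $\alpha^N(2n)^{-\alpha}$. The event therefore has probability at least
\[
n^{-CN}\alpha^N(2n)^{-\alpha}(2nN)^{-N}\ge e^{-Cn\eps_n^2}.
\]
Combining the two steps and using $n\eps_n^2\ge n^{1/5}$ proves the lemma.\qed

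\subsection{Proof of Lemma \ref{lem:test}}

\emph{The sieve.} Let $N=\lceil6Mn\eps_n^2/\log n\rceil$. By \eqref{eq:epsfacts}, $n^{1/5}/\log n\le N\le n$ for large $n$. Let $\cS$ be the closed set of those $F_G$ for which some $N$ points carry $G$-mass at least $1-1/n$. The variable $-\log W_N$ has a gamma distribution with shape $N$ and rate $\alpha$. So for large $n$
\[
\Pi(\cS^c)\le\PP(W_N>1/n)\le\frac{(\alpha\log n)^N}{N!}\le\Bigl(\frac{e\alpha\log n}{N}\Bigr)^N\le n^{-N/6}\le e^{-Mn\eps_n^2}.
\]

\emph{A finite net.} Let $\mathcal E$ consist of the mixtures of $N$ distributions $U_\theta$ whose weights are multiples of $n^{-2}$ and whose parameters are points $a(1+1/n)^k$ in $[a,B]$. Then
\[
\log|\mathcal E|\le CN\log n\le CMn\eps_n^2 .
\]
Given $F\in\cS$, modify the mixing distribution of $F^\sharp$ in three steps. Move the mass outside the $N$ points to one of them, round the points down to the grid, and round the weights. Each step changes the density by at most $2/n$ in $L_1$. If $t_n(F)\le M\eps_n^2$, Lemma \ref{lem:clip} shows that the resulting $F'\in\mathcal E$ satisfies
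\begin{equation}\label{eq:net}
h_n^2(F,F')\le d_n(F,F')\le2M\eps_n^2+8/n\le3M\eps_n^2 .
\end{equation}

\emph{The test.} We use the following result of Birg\'e for product measures \citep[Lemma 2]{GV07}. There are universal constants $\xi\in(0,1)$ and $c_0>0$ such that, for every $F'$, some test $\phi_{F'}$ satisfies
\[
\max\bigl\{\EE^S_{F_1}\phi_{F'},\ \EE^S_F(1-\phi_{F'})\bigr\}\le e^{-c_0nh_n^2(F',F_1)}
\quad\text{whenever }h_n(F,F')\le\xi h_n(F',F_1).
\]
Let $\phi_0$ be the indicator that some observed cell $I_i$ is outer. Let $\Phi$ be the maximum of $\phi_0$ and all $\phi_{F'}$ with $F'\in\mathcal E$ and $h_n(F',F_1)\ge M\eps_n/2$. By \eqref{eq:F1}, for large $M$,
\[
\EE^S_{F_1}\Phi\le nt_n(F_1)+e^{(CM-c_0M^2/4)n\eps_n^2}\le5n^{-2}.
\]

Now let $F\in\cS$ with $h_n(F,F_1)>M\eps_n$. If $t_n(F)>M\eps_n^2$, then $\EE^S_F(1-\phi_0)\le e^{-nt_n(F)}\le e^{-Mn\eps_n^2}$. Otherwise take $F'$ as in \eqref{eq:net}. When $\sqrt{3M}\le\xi M/2$, we have $h_n(F',F_1)\ge M\eps_n/2$ and $h_n(F,F')\le\xi h_n(F',F_1)$. Thus $\EE^S_F(1-\Phi)\le e^{-c_0M^2n\eps_n^2/4}$, which is at most $e^{-Mn\eps_n^2}$ for $M\ge4/c_0$.\qed

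\end{document}
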